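\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bx}{{\bm x}}
\newcommand{\bX}{{\bm X}}
\newcommand{\bi}{{\bm i}}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}

\title{A Sharp Smoothness Threshold for\\ Semiparametric Copula Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Backer, El Ghouch and Van Keilegom (2017) make copula-based quantile regression more flexible by leaving unspecified the bivariate copulas that link the response to each covariate. We determine how far this flexibility extends. Fix a quantile level, let the covariates range over a cube of dimension $d\ge2$, and let the bivariate copula densities be positive and of class $C^\beta$ on the closed unit square. Put $s^*=(d-1)\{(d+2)\beta+1\}/2$. If $s>s^*$, every $C^s$ function with values in $(0,1)$ is exactly the conditional quantile function of a law in the model, even with covariates that are independent given the response. If $s<s^*$, some $C^s$ function is not, whichever regular margins and smooth positive conditional copula are used, parametric or not, simplified or not. The required smoothness is thus quadratic in the dimension. For $(d-1)/2<s<s^*$, and with fixed upper and lower bounds on the densities, we obtain the exact exponent of the worst-case approximation error as a function of their $C^\beta$ norm. The lower bounds carry over to weighted quantile estimators for complete or censored data whose components obey the same bounds, however these are fitted. The case $s=s^*$ is left open.
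\end{abstract}

\noindent\textbf{Key words:} Conditional quantile, misspecification, vine copula, factor copula, metric entropy.

\section{Introduction}

A conditional quantile of a response $T$ given covariates $\bX=(X_1,\ldots,X_d)$ is determined by the margins and the copula of $(T,\bX)$. Every copula model is therefore also a regression model. Noh et al.\ (2013, 2015) used this fact to estimate conditional means and quantiles from a parametric copula and nonparametric margins. In contrast with an additive or a single-index model, however, a copula model does not display the restrictions that it puts on the regression function. These can be severe: Dette et al.\ (2014) found that the usual parametric families, and the vines built from them, cannot even reproduce a parabola.

In answer to this, De Backer et al.\ (2017) estimate the $d$ copulas of the pairs $(T,X_j)$ nonparametrically, and keep a parametric family only for the copula of $\bX$ given $T$. Their estimator accommodates right censoring, and the normalisation in its asymptotic representation does not involve $d$. For $d=1$ the model is fully nonparametric, so that the difficulty disappears. For $d\ge2$ its flexibility is supported by simulations, and it remains to know which regression functions it contains.

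Later work on copula regression has mostly addressed estimation and testing. Nagler and Czado (2016) obtain dimension-free rates for simplified vine densities, Nagler and Vatter (2024) give a general theory of copula-based estimating equations, and Tepegjozova et al.\ (2022) study nonparametric vines for quantiles. Dette and D\"orr (2026) test the specification of a parametric copula regression. On the side of approximation, Mroz et al.\ (2021) prove that simplified copulas are dense in the uniform metric. This metric does not control conditional quantiles.

The results closest to ours concern mixtures of products. It is classical that a latent variable can render observed variables conditionally independent when no regularity is asked for (Suppes and Zanotti, 1981). Vandermeulen (2023) shows that every almost everywhere continuous density is a countable mixture of products of smooth densities, with Lipschitz constants that may grow without bound. In the negative direction, Vitushkin (1954) proved that smooth functions of few variables cannot generate, by superposition, all smooth functions of many variables. The entropy count behind his theorem (Kolmogorov and Tikhomirov, 1959) suggests that bivariate $C^\beta$ functions can produce all $d$-variate $C^s$ functions only if $s\ge\beta d/2$. Bazarkhanov and Temlyakov (2015) use a similar count for sums of a given number of bounded products.

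In this paper we show that, for the model of De Backer et al.\ with positive $C^\beta$ bivariate densities and a smooth positive conditional copula, the critical smoothness is
\begin{equation}\label{eq:star}
s^*=\frac{(d-1)\{(d+2)\beta+1\}}{2}.
\end{equation}
Above this value the model imposes no shape restriction on the quantile function at a given level, and the independence copula suffices for its parametric part. Below it the model misses some regression functions, and no enlargement of the parametric part within smooth conditional copulas repairs this. We also quantify the resulting error, and deduce lower bounds for estimators of the same form. To our knowledge the threshold is new, also for the underlying problem of writing a function of $d\ge3$ variables as a smooth one-parameter mixture of products. For $d=2$, the necessity of $s\ge2\beta+1/2$ in that problem can be read from classical singular value estimates (Birman and Solomyak, 1977).

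Section \ref{sec:model} describes the model and the estimators. Section \ref{sec:results} states the conditions and the results, which are illustrated in Section \ref{sec:illus}. All proofs are in the Appendix.

\section{Model and Estimators}\label{sec:model}

Throughout, $d\ge2$, $\tau\in(0,1)$ and $\beta>0$ are fixed. On a closed box or a torus, $C^s$ is the space of functions with continuous derivatives up to order $\lfloor s\rfloor$, those of the highest order being H\"older with exponent $s-\lfloor s\rfloor$ when $s$ is not an integer. Its norm is the largest of the corresponding supremum norms and H\"older seminorms.

\subsection{The copula model}

Let $(T,\bX)$ take values in $\RR\times[0,1]^d$, with marginal densities $f_T,f_j$ and distribution functions $F_T,F_j$. Write $c_j$ for the copula density of $(T,X_j)$, and $c_0(\cdot|t)$ for that of $\bX$ given $T=t$. The joint density is
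\begin{equation}\label{eq:density}
f(t,\bx)=f_T(t)\,c_0\big(F_{1|T}(x_1|t),\ldots,F_{d|T}(x_d|t)\,\big|\,t\big)\prod_{j=1}^d f_j(x_j)\,c_j\big(F_T(t),F_j(x_j)\big),
\end{equation}
with $F_{j|T}(x_j|t)=\int_0^{F_j(x_j)}c_j(F_T(t),v)\,dv$. The conditional distribution function $F_{T|\bX}$ and its $\tau$-quantile $m_\tau(\bx)$ are computed from this version of the density.

We denote by $\cP_\beta$ the set of laws \eqref{eq:density} such that:
\begin{itemize}
\item $f_T,f_1,\ldots,f_d$ are positive and continuous on $(0,1)$;
\item $c_1,\ldots,c_d$ are positive and belong to $C^\beta([0,1]^2)$;
\item $c_0(\cdot|t)$ is infinitely differentiable, and $c_0$, $1/c_0$ and each derivative of $c_0(\cdot|t)$ are bounded on compact subsets of $(0,1)^d$, uniformly in $t$.
\end{itemize}
The last requirement is met by simplified vines built from the usual smooth positive pair copulas. It is much weaker than a parametric assumption, and the dependence on $t$ need only be measurable. The subset of $\cP_\beta$ with $c_0\equiv1$ is denoted by $\cP_\beta^\perp$. Any choice of such a parametric family that contains the independence copula gives a model between $\cP_\beta^\perp$ and $\cP_\beta$.

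\subsection{Weighted quantiles for complete or censored data}

It is convenient to treat $m_\tau$ and its estimators together. Take a probability measure $\mu$ on $\RR$, measurable maps $U:\RR\to[0,1]$ and $F_j:[0,1]\to[0,1]$, and nonnegative measurable functions $c_0,\ldots,c_d$ and $w$. Put $V_j(y,x_j)=\int_0^{F_j(x_j)}c_j(U(y),v)\,dv$ and
\begin{equation}\label{eq:H}
H(t,\bx)=\int\{\ind(y\le t)-\tau\}\,w(y,\bx)\,c_0\big(V_1(y,x_1),\ldots,V_d(y,x_d)\,\big|\,y\big)\prod_{j=1}^dc_j\big(U(y),F_j(x_j)\big)\,\mu(dy).
\end{equation}
A \emph{copula quantile function} is a measurable function $q$ such that
\begin{equation}\label{eq:q}
H(q(\bx)-,\bx)\le0\le H(q(\bx),\bx).
\end{equation}
This is the first-order condition for minimising the weighted check loss.

When $\mu$ is the law of $T$, $U=F_T$ and $w=1$, the function $m_\tau$ satisfies \eqref{eq:q}. Under censoring one observes $Y=\min(T,C)$, $\Delta=\ind(T\le C)$ and $\bX$. The estimator of De Backer et al.\ then satisfies \eqref{eq:q} with $\mu$ the empirical law of the uncensored responses, with margins and copulas fitted to the uncensored observations, and with $w(y,\bx)=1/\{1-\widehat G_C(y-|\bx)\}$. Here $\widehat G_C$ estimates the conditional distribution function of $C$. For complete data, $w=1$.

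\section{Representation Properties and Lower Bounds}\label{sec:results}

We first list the conditions used in the quantitative statements. Let $\cX=[1/4,3/4]^d$. Fix an integer $B\ge4$ and numbers $D_0,D_1,\ldots\ge1$, and let $L\ge1$ and $\delta>0$.
\begin{itemize}
\item[(C1)] For $j=1,\ldots,d$, we have $1/B\le c_j\le B$, $\int_0^1c_j(u,v)\,dv=1$ for all $u$, and $\|c_j\|_{C^\beta}\le L$.
\item[(C2)] Each $F_j$ maps $[1/4,3/4]$ into $[1/B,1-1/B]$.
\item[(C3)] For $\mu$-almost every $y$, the function $\Psi_y(\bm v,\bx)=c_0(\bm v|y)\,w(y,\bx)$ on $[B^{-2},1-B^{-2}]^d\times\cX$ satisfies $\Psi_y\ge1/D_0$ and $\|\Psi_y\|_{C^p}\le D_p$ for $p=1,2,\ldots$
\item[(C4)] Both $(1/2-\delta,1/2]$ and $(1/2,1/2+\delta]$ have $\mu$-measure at least $\delta/D_0$.
\end{itemize}

Condition (C1) is uniform in the response argument, as are the boundedness and smoothness conditions (C2) and (C7) in the arXiv version of De Backer et al. It is a real restriction, since it excludes bivariate densities that are singular at the boundary, such as the Gaussian one. Condition (C2) keeps the $V_j$ away from $0$ and $1$, so that $c_0$ may have such singularities. In (C3), the censoring weight must be bounded and smooth in $\bx$, as it is under independent censoring or a Cox model with sufficient follow-up. Condition (C4) asks for some mass around the value $1/2$, near which our examples take their values. Every law in $\cP_\beta$ satisfies the four conditions, for suitable constants and all $\delta\le1/D_0$.

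Our main result is the following, where $\cH^s=\{m:\|m-1/2\|_{C^s([0,1]^d)}\le1/4\}$.

\begin{theorem}\label{th:main}
Let $s^*$ be given by \eqref{eq:star}.
\begin{itemize}
\item[(i)] Let $s>s^*$ and $\varepsilon>0$. Let $P^0$ have a positive continuous density on $[0,1]^{1+d}$, and suppose that its covariate density and its conditional $\tau$-quantile function belong to $C^s$. Then some law in $\cP_\beta^\perp$ has the same covariate density, has the same conditional $\tau$-quantile function, and satisfies
\[
\sup_{t,\bx}\big|F_{T|\bX}(t|\bx)-F^0_{T|\bX}(t|\bx)\big|\le\varepsilon .
\]
In particular, every $m\in C^s([0,1]^d)$ with values in $(0,1)$ equals $m_\tau$ for a law in $\cP_\beta^\perp$, and any positive $C^s$ covariate density may be prescribed.
\item[(ii)] Let $0<s<s^*$. There is an $m\in\cH^s$ such that no law in $\cP_\beta$ has $m_\tau=m$ almost everywhere on $\cX$.
\end{itemize}
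\end{theorem}

By part (i), an obstruction of the kind found by Dette et al.\ (2014) does not exist for the semiparametric model, in any dimension. Arbitrary non-monotonicity and interactions of every order are available with $c_0\equiv1$. The statement extends to censoring that is independent of $(T,\bX)$, if $1-G_C$ is positive and $C^\beta$ on $[0,1]$. Indeed, conditioning on $\Delta=1$ multiplies the constructed density by a multiple of $1-G_C(t)$, and the result is again in $\cP_\beta^\perp$ by Lemma \ref{lem:calc}. Note that (i) describes the content of the model. It does not say that fitting the pairs $(T,X_j)$ to data from $P^0$ will select the law that it provides.

The value of $s^*$ has the following interpretation. To encode a pattern on a grid of $N^d$ cells, the response runs through the first $d-1$ coordinates like a counter in base $N$, so that the $j$-th factor oscillates in $t$ at frequency $N^j$. The last factor carries the pattern, and has frequency $N^{d-1}$. A $C^\beta$ bound limits the amplitude of the $j$-th factor to $N^{-e_j}$, where
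\[
e_j=\beta\min(j,d-1),\qquad j=1,\ldots,d,
\]
and averaging over $N^{d-1}$ positions costs a further factor $N^{-(d-1)/2}$. Part (ii) shows that no arrangement does better. If the $C^\beta$ norms may be as large as $N^\lambda$, the total exponent becomes
\begin{equation}\label{eq:S}
S(\lambda)=\frac{d-1}2+\sum_{j=1}^d(e_j-\lambda)_+,\qquad 0\le\lambda\le\infty .
\end{equation}
On $[0,\beta(d-1)]$ this function decreases strictly from $S(0)=s^*$ to $(d-1)/2$. For $s$ between these two values, let $\lambda_s$ be the solution of $S(\lambda_s)=s$.

Let $\cP_\beta(L)$ consist of the laws in $\cP_\beta$ that satisfy (C1)--(C4) for all $\delta\le1/D_0$. The worst-case misspecification error is
\[
\mathcal E_s(L)=\sup_{m\in\cH^s}\ \inf_{P\in\cP_\beta(L)}\|m_\tau-m\|,
\]
where the norm is that of either $L^1(\cX)$ or $L^\infty(\cX)$.

\begin{theorem}\label{th:rate}
Suppose that $B$ and $D_0$ exceed a constant depending only on $(d,s,\tau)$.
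\begin{itemize}
\item[(i)] If $s>s^*$, then $\mathcal E_s(L)=0$ for all large $L$.
\item[(ii)] If $(d-1)/2<s<s^*$, then $\mathcal E_s(L)=L^{-s/\lambda_s+o(1)}$ as $L\to\infty$.
\item[(iii)] If $0<s<(d-1)/2$, then $\inf_L\mathcal E_s(L)>0$.
\end{itemize}
The same statements hold if the infimum is restricted to laws with $c_0\equiv1$.
\end{theorem}

Hence the choice of the conditional copula affects neither the threshold nor the exponent. In case (iii), the fixed upper and lower bounds on the densities already prevent uniform approximation, however rough the $c_j$ are allowed to be.

We next turn to estimators. Consider an i.i.d.\ sample of size $n$ in which $\bX$ is uniform on $[0,1]^d$ and $T=m(\bX)+\epsilon$, where $\epsilon$ is independent of $\bX$ and normal with variance one and $\tau$-quantile zero. Censoring is either absent, or follows a fixed conditional law, independent of $T$ given $\bX$, with $\inf_\bx\PP(C>1|\bX=\bx)>0$. Let $\mathcal Q_n(L)$ be the set of all copula quantile functions that satisfy (C1)--(C3) and for which $\mu$ is the empirical law of the uncensored responses.

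\begin{corollary}\label{cor:est}
\begin{itemize}
\item[(i)] Let $0<s<s^*$. There is an $m\in\cH^s$ with the following property. For every choice of $B$, $(D_p)$ and $L$ there is a $\kappa>0$ such that
\[
\PP\Big(\inf_{q\in\mathcal Q_n(L)}\|q-m\|_{L^1(\cX)}\ge\kappa\Big)\to1 .
\]
\item[(ii)] Let $(d-1)/2<s<s^*$, and let $L_n=O(n^\vartheta)$ with $0<\vartheta<\lambda_s/s$. For every $\varepsilon>0$ there are $m_n\in\cH^s$ such that, under $m=m_n$,
\[
\PP\Big(\inf_{q\in\mathcal Q_n(L_n)}\|q-m_n\|_{L^1(\cX)}\ge n^{-\vartheta s/\lambda_s-\varepsilon}\Big)\to1 .
\]
\end{itemize}
\end{corollary}

The infimum lies inside the probability. The bounds therefore apply whether the copulas are fitted by kernels, by likelihood, by direct minimisation of the check loss, or by an oracle that knows $m$.

Finally, the same arguments apply when the conditioning variable is latent, which is the one-factor copula model of Krupskii and Joe (2013).

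\begin{corollary}\label{cor:factor}
If $s>s^*$, every positive copula density $c\in C^s([0,1]^d)$ can be written as
$c(\bm v)=\int_0^1\prod_{j=1}^dc_j(u,v_j)\,du$
with positive copula densities $c_j\in C^\beta([0,1]^2)$. If $0<s<s^*$, some positive copula density in $C^s([0,1]^d)$ has no such representation.
\end{corollary}

\section{Illustrations}\label{sec:illus}

Table \ref{tab} compares $s^*$ with the value $\beta d/2$ suggested by counting variables. With twice differentiable bivariate densities and five covariates, as in the main simulation design of De Backer et al., the threshold is thirty derivatives.

\begin{table}[ht]
\centering
\begin{tabular}{c||ccccc}
$d$&2&3&4&5&10\\\hline\hline
$\beta d/2$&2&3&4&5&10\\
$s^*$&4.5&11&19.5&30&112.5\\\hline
\end{tabular}
\caption{The threshold for $\beta=2$.}\label{tab}
\end{table}

For $d=3$ and $\beta=2$, the exponent $s/\lambda_s$ of Theorem \ref{th:rate} equals $2s/(9-s)$ for $1<s\le5$, and $3s/(11-s)$ for $5\le s<11$. In general there are $d-1$ such regimes.

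Consider next bivariate fits with resolution $h$, in the sense that (C1)--(C3) hold with $L=O(h^{-\beta})$ for every $\beta$. For fixed $s>(d-1)/2$ and large $\beta$, we have $\lambda_s=\beta(d-1)-(2s-d+1)/4$. Take the usual bivariate bandwidth $h=n^{-1/6}$, and let $(d-1)/2<s<(5d-6)/2$. With $\beta$ large, Corollary \ref{cor:est}(ii) shows that the worst-case error over $\cH^s$ is at least
\[
n^{-s/\{6(d-1)\}-\varepsilon}
\]
for every $\varepsilon>0$. This is polynomially larger than the unrestricted nonparametric rate $n^{-s/(2s+d)}$ of Stone (1982). For $d=5$ and $s=4$, the two exponents are $1/6$ and $4/13$.

\section{Conclusion}

With positive $C^\beta$ bivariate densities, the semiparametric copula model contains every sufficiently smooth quantile function at a given level. The dimension reappears in the meaning of ``sufficiently smooth'', which is about $\beta d^2/2$ derivatives, and a richer smooth conditional copula does not lower this requirement. These statements concern whole H\"older classes: particular rough functions may belong to the model, and we have not determined the threshold for subclasses such as monotone functions. The endpoint $s=s^*$ and the exact fitting of several quantile levels at once also remain open.

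\appendix
\section{Appendix}

We first give the construction and then the lower bound. The symbol $\lesssim$ hides constants that depend only on the fixed parameters of the statement at hand. We write $\TT=\RR/2\pi\mathbb Z$, and integrals over tori are normalised to total mass one.

We use the following classical facts (see DeVore and Lorentz, 1993, for (b) and (c)).
\begin{itemize}
\item[(a)] Functions on a box in $[0,1]^k$ extend to $\TT^k$ by a linear operator, made of higher-order reflections and a cutoff, that is bounded on any given finite list of spaces $C^s$.
\item[(b)] A trigonometric polynomial $\Theta$ on $\TT^k$, of degree at most $N\ge1$ in each variable, satisfies $\|\Theta\|_{C^\beta}\lesssim N^\beta\|\Theta\|_\infty$ (Bernstein) and $\|\Theta\|_\infty\lesssim N^{k/r}\|\Theta\|_{L^r}$ (Nikol'skii).
\item[(c)] The de la Vall\'ee Poussin means $\mathcal V_\nu R$ have degree at most $2^{\nu+1}$, and $\|R-\mathcal V_\nu R\|_\infty\lesssim2^{-\nu s}\|R\|_{C^s}$.
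\item[(d)] The Bernstein polynomials of a $C^\infty$ function on $[0,1]^d$ converge to it together with all derivatives.
\end{itemize}

\subsection*{Smooth mixtures of products}

\begin{lemma}\label{lem:calc}
Let $K,L\ge1$. The constants below do not depend on $L$ or $k$.
\begin{itemize}
\item[(i)] Let $g_j:[0,1]^2\to[1/K,K]$ satisfy $\|g_j\|_{C^\beta}\le L$. The law on $[0,1]^{1+d}$ with density proportional to $\prod_jg_j(t,x_j)$ belongs to $\cP_\beta^\perp$. Its densities $f_T,f_j,c_j$ lie between positive constants depending only on $(d,K)$, and $\|c_j\|_{C^\beta}\lesssim L$.
\item[(ii)] If $g,V:[0,1]\to[-K,K]$ have $C^\beta$ norms at most $L$, then $g\cos(kV)$ and $g\sin(kV)$ have $C^\beta$ norms $\lesssim L(1+|k|)^{\beta+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Lambda=L^{1/\beta}$, and call $g$ regular if $\|g\|_\infty\lesssim1$ and $\|g\|_{C^\beta}\lesssim L$. By the interpolation inequality $\|g\|_{C^\gamma}\lesssim\|g\|_\infty^{1-\gamma/\beta}\|g\|_{C^\beta}^{\gamma/\beta}$, this holds if and only if $g(\cdot/\Lambda)$ has $C^\beta$ norm $\lesssim1$ on every unit cube of its domain. Regularity is therefore preserved by products, by reciprocals of functions bounded away from zero, and by integration over one variable.

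It is also preserved by substituting $F^{-1}$ for a variable, when $F$ is a distribution function on $[0,1]$ whose density is regular and bounded away from zero. Indeed, $\Lambda F^{-1}(\cdot/\Lambda)$ is the inverse of $\Lambda F(\cdot/\Lambda)$. The derivative $F'(\cdot/\Lambda)$ of the latter is bounded below and has local $C^\beta$ norms $\lesssim1$, so the derivative of the inverse has local $C^\beta$ norms $\lesssim1$ too.

In (i) the covariates are independent given $T$. With $G_j(t)=\int_0^1g_j(t,z)\,dz$,
\[
f_T\propto\prod_jG_j,\qquad f_j(z)=\int_0^1f_T(t)\frac{g_j(t,z)}{G_j(t)}\,dt,\qquad c_j\big(F_T(t),F_j(z)\big)=\frac{g_j(t,z)}{G_j(t)f_j(z)},
\]
and the claims follow. In (ii), the chain rule bounds the local $C^\beta$ norms of the dilated functions by a multiple of $(1+|k|)^{\beta+1}$. Undoing the dilation costs a factor $\lesssim L$.
\end{proof}

The next lemma combines random changes of sign, in the manner of Salem and Zygmund (1954), with Kronecker's substitution.

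\begin{lemma}\label{lem:trig}
Let $\varepsilon>0$, and let $\Theta$ be a real trigonometric polynomial on $\TT^d$ of degree at most $N\ge1$ in each variable. There are real trigonometric polynomials $\Theta_j$ on $\TT^2$, of degree at most $3^dN^{\min(j,d-1)}$, such that
\[
\Theta(\bx)=\int_\TT\prod_{j=1}^d\Theta_j(\theta,x_j)\,d\theta,\qquad\prod_{j=1}^d\|\Theta_j\|_\infty\lesssim N^{(d-1)/2+\varepsilon}\|\Theta\|_\infty .
\]
\end{lemma}

\begin{proof}
Write $\Theta(\bm y,x_d)=\sum_{\bm k}a_{\bm k}(x_d)e^{\mathrm i\bm k\cdot\bm y}$ for $\bm y\in\TT^{d-1}$. Take independent symmetric signs $\sigma_{j,k}$, $1\le j<d$, $0\le k\le N$, and define the real polynomials
\[
K_j(z)=\sum_{|k|\le N}\sigma_{j,|k|}e^{\mathrm ikz},\qquad
\widetilde\Theta(\bm y,x_d)=\sum_{\bm k}\Big(\prod_{j<d}\sigma_{j,|k_j|}\Big)a_{\bm k}(x_d)e^{\mathrm i\bm k\cdot\bm y}.
\]
Since the signs have square one,
\begin{equation}\label{eq:conv}
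\Theta(\bx)=\int_{\TT^{d-1}}\widetilde\Theta(\bm y,x_d)\prod_{j<d}K_j(x_j-y_j)\,d\bm y .
\end{equation}

Fix $r\ge2$. By the multiple Khintchine inequality (Stein, 1970, Appendix D), the $r$-th absolute moment of a sum $\sum b_{\bm k}\prod_j\sigma_{j,k_j}$ is $\lesssim(\sum|b_{\bm k}|^2)^{r/2}$. At most $2^{d-1}$ frequencies share the same product of signs, and $\sum_{\bm k}|a_{\bm k}(x_d)|^2\le\|\Theta\|_\infty^2$ by Parseval's identity. Hence
\[
\E\|\widetilde\Theta\|_{L^r}^r\lesssim\|\Theta\|_\infty^r,\qquad\E\|K_j\|_{L^r}^r\lesssim N^{r/2}.
\]
By Markov's inequality, one choice of signs satisfies all $d$ bounds without the expectations, up to a constant. For this choice, (b) gives
\[
\|\widetilde\Theta\|_\infty\prod_{j<d}\|K_j\|_\infty\lesssim N^{(d-1)/2+(2d-1)/r}\|\Theta\|_\infty ,
\]
and we take $r\ge(2d-1)/\varepsilon$.

The integrand of \eqref{eq:conv} has degree at most $2N$ in each $y_j$. Put $M=2N+1$. If $|k_j|\le2N$ and $\sum_jk_jM^{j-1}=0$, successive reduction modulo $M$ shows that all $k_j$ vanish. The integral is therefore unchanged if we substitute $y_j=M^{j-1}\theta$ and integrate over $\theta\in\TT$. The functions
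\[
\Theta_j(\theta,x_j)=K_j(x_j-M^{j-1}\theta)\quad(j<d),\qquad\Theta_d(\theta,x_d)=\widetilde\Theta(\theta,M\theta,\ldots,M^{d-2}\theta,x_d)
\]
have the required properties.
\end{proof}

\begin{proposition}\label{prop:mix}
Let $s>(d-1)/2$ and $A\ge1$. There are $\eta_0,A_1>0$, depending only on $(d,s,A)$, with the following property. Let $\beta>0$ and $0\le\lambda<\infty$ satisfy $S(\lambda)<s$. Let $\phi\ge1/A$ satisfy $\|\phi\|_{C^s([0,1]^d)}\le A$, let $0<\eta\le\eta_0$, and let $J\ge0$ be an integer. Then there are $g_j:[0,1]^2\to[\eta,A_1]$, equal to $\eta$ for $t$ near $0$ and $1$, such that
\[
\|g_j\|_{C^\beta}\le A_22^{J\lambda},\qquad\sup_\bx\Big|\phi(\bx)-\int_0^1\prod_{j=1}^dg_j(t,x_j)\,dt\Big|\le A_12^{-Js}.
\]
Here $A_2$ depends only on $(d,s,A,\beta,\lambda)$. If $\lambda=0$, the error can be made zero with $\|g_j\|_{C^\beta}\le A_2$.
\end{proposition}

\begin{proof}
\emph{Step 1: a positive approximation.} Fix $s'\in((d-1)/2,s)$. Let $\zeta>0$ be a constant, to be chosen in Step 2 in terms of $(d,s,A)$. Put $b=(2A)^{-1/d}$. Let $\omega:[0,1]\to[0,1]$ be smooth, supported in $(0,1/2)$, and equal to one on $[1/8,3/8]$.

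The function $\phi-b^d\int\omega^d$ is at least $1/(2A)$, and it is a $C^{s'}$ limit of positive smooth functions. By (d), it is within $\zeta$ in $C^{s'}$ of a finite sum $\sum_k\prod_jb_{jk}(x_j)$ in which the polynomials $b_{jk}$ are nonnegative on $[0,1]$. The admissible $\phi$ form a totally bounded subset of $C^{s'}$, so finitely many such sums serve for all of them.

Take smooth $\omega_k\ge0$ with disjoint compact supports in $(1/2,1)$ and $\int\omega_k^d=1$. Set
\[
g_j^0(t,x_j)=\eta+b\,\omega(t)+\sum_k\omega_k(t)b_{jk}(x_j),\qquad R(\bx)=\phi(\bx)-\int_0^1\prod_jg_j^0(t,x_j)\,dt .
\]
The last integral is a polynomial in $\eta$ with smooth coefficients, and its constant term is $b^d\int\omega^d+\sum_k\prod_jb_{jk}$. For $\eta\le\eta_0$, with $\eta_0$ small, we thus have $\|R\|_{C^{s'}}\le2\zeta$ and $\|R\|_{C^s}\lesssim1$.

\emph{Step 2: factorising the remainder.} Extend $R$ to $\TT^d$ by (a). Put $R_0=\mathcal V_0R$, $R_\nu=\mathcal V_\nu R-\mathcal V_{\nu-1}R$, $N_\nu=2^{\nu+1}$ and $\ell_\nu=2^{-d-2}(\nu+1)^{-2}$. By (c),
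\[
\|R_\nu\|_\infty\lesssim\zeta N_\nu^{-s'},\qquad\|R_\nu\|_\infty\lesssim N_\nu^{-s},
\]
where the first constant does not depend on $\zeta$. Apply Lemma \ref{lem:trig} to $R_\nu/(2^{d-1}\ell_\nu)$ and call the factors $\Theta_{j\nu}$, taking them to be zero if $R_\nu=0$. They may be multiplied by positive constants with product one. We use two normalisations.

First, with $\varepsilon<s'-(d-1)/2$, the product of the supremum norms is $\lesssim\zeta$ uniformly in $\nu$. We fix $\zeta$ so that it is at most $b^d$. Equalising the norms then gives $\|\Theta_{j\nu}\|_\infty\le b$.

Second, with $\varepsilon<s-S(\lambda)$, we can arrange that
\begin{equation}\label{eq:amp}
\|\Theta_{j\nu}\|_\infty=\rho_\nu N_\nu^{-(e_j-\lambda)_+},\qquad\rho_\nu^d\lesssim\ell_\nu^{-1}N_\nu^{S(\lambda)+\varepsilon-s}.
\end{equation}
Here $\rho_\nu$ tends to zero at a geometric rate. Thus $\rho_\nu\le b$ for $\nu\ge\nu_0$, where $\nu_0$ depends only on $(d,s,A,\beta,\lambda)$.

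We use the first normalisation for $\nu<\nu_0$ and the second for $\nu\ge\nu_0$. All factors are then bounded by $b$.

\emph{Step 3: inserting the factors.} Choose a smooth $\chi\ge0$ with compact support in $(0,1)$ such that $\sum_{k\in\mathbb Z}\chi^d(z+k/2)=1$. For instance, take a nonnegative bump $\chi_0$ that is positive on $[1/4,3/4]$, and divide it by $\{\sum_k\chi_0^d(z+k/2)\}^{1/d}$. Then $\chi\le1$, and every continuous $\Phi$ on $\TT$ satisfies
\begin{equation}\label{eq:window}
\int_0^1\chi^d(z)\,\Phi(4\pi z)\,dz=\frac12\int_\TT\Phi .
\end{equation}
Let $\Sigma$ be a list in which each $\varsigma\in\{-1,1\}^d$ with $\prod_j\varsigma_j=1$ appears twice. The product of the $\varsigma_j$ over a nonempty proper subset of indices sums to zero over $\Sigma$. Hence
\begin{equation}\label{eq:signs}
\sum_{\varsigma\in\Sigma}\Big\{\prod_j(a+\varsigma_jz_j)-a^d\Big\}=2^d\prod_jz_j\qquad(a,z_1,\ldots,z_d\in\RR).
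\end{equation}

Since $2^d\sum_\nu\ell_\nu/2<1/4$, disjoint intervals $(t_{\nu\varsigma},t_{\nu\varsigma}+\ell_\nu/2)$, for $\nu\ge0$ and $\varsigma\in\Sigma$, fit into $[1/8,3/8]$. On that interval $g_j^0=\eta+b$. We apply Step 2 to $2R$ in place of $R$, which changes only its constants, so that $\int_\TT\prod_j\Theta_{j\nu}\,d\theta=2^{2-d}R_\nu/\ell_\nu$. Define
\[
g_j(t,x_j)=g_j^0(t,x_j)+\sum_{\nu\le J}\sum_{\varsigma\in\Sigma}\varsigma_j\,\chi(z_{\nu\varsigma})\,\Theta_{j\nu}(4\pi z_{\nu\varsigma},x_j),\qquad z_{\nu\varsigma}=\frac{2(t-t_{\nu\varsigma})}{\ell_\nu}.
\]
The added terms have disjoint supports and are bounded by $b$, so $\eta\le g_j\le A_1$. By \eqref{eq:signs} and \eqref{eq:window},
\[
\int_0^1\prod_jg_j\,dt-\int_0^1\prod_jg_j^0\,dt=\sum_{\nu\le J}2^d\cdot\frac{\ell_\nu}2\cdot\frac12\cdot\frac{2^{2-d}R_\nu}{\ell_\nu}=\mathcal V_JR .
\]
The error is therefore $R-\mathcal V_JR$, which is $\lesssim2^{-Js}$ by (c).

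By (b) and \eqref{eq:amp}, a term with $\nu\ge\nu_0$ has $C^\beta$ norm
\[
\lesssim\ell_\nu^{-\beta}N_\nu^{e_j}\rho_\nu N_\nu^{-(e_j-\lambda)_+}\le\ell_\nu^{-\beta}\rho_\nu N_\nu^\lambda ,
\]
and $\sum_\nu\ell_\nu^{-\beta}\rho_\nu\lesssim1$. The terms with $\nu<\nu_0$ and $g_j^0$ contribute a constant. This proves the bound on $\|g_j\|_{C^\beta}$. If $\lambda=0$, the series converges in $C^\beta$ as $J\to\infty$, and the limit has error zero.
\end{proof}

\subsection*{Proof of Theorem \ref{th:main}(i)}

Let $f^0$, $f^0_\bX$ and $m$ be the joint density, the covariate density and the quantile function of $P^0$. Let $\underline f$ and $\overline f$ be the minimum and maximum of $f^0$. Choose $a\in(0,1/2)$ such that $a\le m\le1-a$ and $2a\overline f/\underline f\le\varepsilon$.

Divide $[a,1-a]$ into $K$ equal intervals $I_k$ with left endpoints $t_k$. Choose positive $C^\infty$ functions $\phi_k$ with $\|\phi_k-f^0(t_k,\cdot)\|_\infty\le1/K$. Apply the exact form of Proposition \ref{prop:mix} to each $\phi_k$, with $\lceil s\rceil$ in place of $\beta$ and with a common small $\eta$. This is possible because $\phi_k$ is infinitely differentiable. Transport the factors affinely to $I_k$. They equal $\eta$ near the endpoints, so they join into functions $g_j$ on $[a,1-a]\times[0,1]$. The $C^{\lceil s\rceil}$ norms of these functions are bounded uniformly in $\eta$, and $\lceil s\rceil>\beta$.

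Put $f=\prod_jg_j$ and $\Phi(t,\bx)=\int_a^tf(y,\bx)\,dy$. We have $\int_{I_k}f\,dt=|I_k|\phi_k$, and $\Phi$ is increasing in $t$. By uniform continuity of $f^0$ we can therefore fix $K$, independently of $\eta$, such that
\begin{equation}\label{eq:middle}
\Big|\Phi(t,\bx)-\int_a^tf^0(y,\bx)\,dy\Big|\le a\underline f/4\qquad(a\le t\le1-a).
\end{equation}
Define
\[
a\phi_-(\bx)=\tau f_\bX^0(\bx)-\Phi(m(\bx),\bx),\qquad a\phi_+(\bx)=(1-\tau)f_\bX^0(\bx)-\Phi(1-a,\bx)+\Phi(m(\bx),\bx).
\]
Since $\tau f_\bX^0=\int_0^mf^0\,dt$, \eqref{eq:middle} gives $\underline f/2\le\phi_\pm\le2\overline f$. Also, $\|\phi_\pm\|_{C^s}$ is bounded uniformly in small $\eta$. Proposition \ref{prop:mix} thus applies to $\phi_\pm$ with $\lambda=0$ and with a constant $A$ free of $\eta$. For $\eta$ small enough, it gives exact factors with the same boundary value $\eta$. Transport those of $\phi_-$ to $[0,a]$ and those of $\phi_+$ to $[1-a,1]$.

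The $g_j$ are now positive $C^\beta$ functions on $[0,1]^2$, and by construction
\[
\int_0^1f(t,\bx)\,dt=f_\bX^0(\bx),\qquad\int_0^{m(\bx)}f(t,\bx)\,dt=\tau f_\bX^0(\bx).
\]
By Lemma \ref{lem:calc}(i), $f$ is the density of a law in $\cP_\beta^\perp$. Moreover $|\int_0^t(f-f^0)\,dy|\le2a\overline f$ for every $t$. In the two outer intervals this follows from $\phi_\pm\le2\overline f$ and the equality of the total masses. In the middle it follows from \eqref{eq:middle} and the equality at $t=m(\bx)$. Dividing by $f^0_\bX\ge\underline f$ gives the bound on $F_{T|\bX}-F^0_{T|\bX}$.

For the last assertion, combine the prescribed covariate density with
\[
F^0_{T|\bX}(t|\bx)=\frac{t}{t+k(\bx)(1-t)},\qquad k=\frac{(1-\tau)m}{\tau(1-m)} .
\]
This conditional law has a positive continuous density and $\tau$-quantile $m$. \qed

\subsection*{An entropy bound}

For $\lambda\in[0,\infty]$, let $\cA_N(\lambda)$ be the set of arrays
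\[
Z(\bi)=\int_{[0,1]}\prod_{j=1}^dg_{j,i_j}(u)\,\xi(du),\qquad\bi\in\{1,\ldots,N\}^d .
\]
Here $\xi$ is any signed measure of total variation at most one, and the $dN$ functions $g_{j,i}\in C^\beta([0,1])$ satisfy $\|g_{j,i}\|_\infty\le1$ and $\|g_{j,i}\|_{C^\beta}\le N^\lambda$. For $\lambda=\infty$ the last bound is void. Distances between arrays are measured by $|Z|_N^2=N^{-d}\sum_\bi Z(\bi)^2$.

\begin{lemma}\label{lem:entropy}
If $0<s<S(\lambda)$, there is a $\kappa>0$ such that, for all large $N$, the set $\cA_N(\lambda)$ is covered by at most $\exp(N^{d-\kappa})$ balls of radius $N^{-s}$.
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1)$ so close to one that
\[
s<S_\gamma:=\frac{d-1}2+\sum_j(\gamma e_j-\lambda)_+,
\]
and put $M=\lceil N^\gamma\rceil$. Let $\Pi_k$ be the $L^2$ projection onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on the partition of $[0,1]$ into $M^k$ equal intervals. These projections are uniformly bounded in supremum norm, and $\|g-\Pi_kg\|_\infty\lesssim M^{-k\beta}\|g\|_{C^\beta}$ by Taylor's formula. Put
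\[
W_1=\Pi_1,\qquad W_k=\Pi_k-\Pi_{k-1}\quad(1<k<d),\qquad W_d=\mathrm{Id}-\Pi_{d-1}.
\]
These operators sum to the identity, and
\begin{equation}\label{eq:W}
\|W_kg_{j,i}\|_\infty\lesssim N^{-(\gamma\beta(k-1)-\lambda)_+}.
\end{equation}
Thus $Z$ is the sum of the $d^d$ arrays $Z_{\bm k}(\bi)=\int\prod_jW_{k_j}g_{j,i_j}\,d\xi$, with $\bm k\in\{1,\ldots,d\}^d$. It suffices to cover the possible values of each $Z_{\bm k}$ at radius $d^{-d}N^{-s}$. By symmetry we may suppose that $k_1\le\cdots\le k_d$.

\emph{Case 1: $k_r\le r$ for some $r\le d-1$.} The first $r$ factors are then polynomials on each of the $M^r$ intervals $I$ of the $r$-th partition. In the affine coordinate $z\in[0,1]$ of $I$, write $W_{k_j}g_{j,i}=\sum_{l\le\lfloor\beta\rfloor}a_{j,i,I,l}\,z^l$ for $j\le r$. Then
\[
Z_{\bm k}(\bi)=\sum_I\sum_{l_1,\ldots,l_r}b_{I,l_1+\cdots+l_r}(i_{r+1},\ldots,i_d)\prod_{j\le r}a_{j,i_j,I,l_j},
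\]
where $b_{I,l}(i_{r+1},\ldots,i_d)=\int_Iz^l\prod_{j>r}W_{k_j}g_{j,i_j}\,d\xi$. All the numbers $a$ and $b$ are $O(1)$. Since $r\le d-1$, there are
\[
O(M^rN+M^rN^{d-r})=O(N^{d-(1-\gamma)})
\]
of them. Rounding them to a grid whose mesh is a small multiple of $N^{-s}M^{-r}$ changes each entry by at most $d^{-d}N^{-s}$. The logarithm of the covering number is therefore $O(N^{d-(1-\gamma)}\log N)$.

\emph{Case 2: $k_r\ge r+1$ for all $r\le d-1$.} Then $k_d=d$ as well, and so $\beta(k_j-1)\ge e_j$ for every $j$. By \eqref{eq:W}, $Z_{\bm k}=\alpha Z'$, where $\alpha$ is a fixed multiple of $N^{(d-1)/2-S_\gamma}$ and
\[
Z'(\bi)=\int\prod_jg'_{j,i_j}\,d\xi',\qquad|g'_{j,i}|\le1 .
\]
We may take $\xi'$ to be a probability measure, by absorbing the sign and the mass of $\xi$ into the first factor.

We now use Maurey's sampling argument (Pisier, 1981). Draw $u$ from $\xi'$, and then draw independent signs $\sigma_{j,i}$ with means $g'_{j,i}(u)$. The random array $\prod_j\sigma_{j,i_j}$ has mean $Z'$, has entries $\pm1$, and takes at most $2^{dN}$ values. The average of $K$ independent copies has expected squared distance at most $1/K$ from $Z'$. Hence one of at most $2^{dNK}$ fixed arrays lies within $K^{-1/2}$ of $Z'$. With $K=\lceil(d^d\alpha N^s)^2\rceil$, the logarithm of the covering number is $O(N+N^{d-2(S_\gamma-s)})$.

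In both cases the exponent of $N$ is smaller than $d$. Summing over $\bm k$ completes the proof.
\end{proof}

Let $\psi$ be the $d$-fold tensor product of a smooth function that has compact support in $(-1/2,1/2)$, equals one on $[-1/4,1/4]$, and has integral zero. Divide a cube $\cX_0\subset\cX$ of side $\ell$ into $N^d$ equal cells with centres $\bx_\bi$. For $s_1>0$ and an array of signs $\sigma$, define
\begin{equation}\label{eq:bumps}
\varphi_\sigma(\bx)=2N^{-s_1}\sum_\bi\sigma_\bi\,\psi\big(N(\bx-\bx_\bi)/\ell\big).
\end{equation}
For $s<s_1$ we have $\|\varphi_\sigma\|_{C^s}\lesssim\ell^{-s}N^{s-s_1}$, which tends to zero uniformly in $\sigma$.

\begin{proposition}\label{prop:lower}
Let $\lambda\in[0,\infty]$ and $0<s_1<S(\lambda)$. There is an integer $p$, depending only on $(d,\beta,\lambda,s_1)$, for which the following holds. Fix $B,D_0,D_p$ and $\cX_0$. Call $\sigma$ matched if
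\[
\|q-1/2-\varphi_\sigma\|_{L^1(\cX_0)}\le(\ell/2)^dN^{-s_1}/8
\]
for some copula quantile function $q$ satisfying (C1)--(C4) with $L=N^\lambda$ and $\delta=N^{-s_1}$, where the norm bound in (C3) is required only for this $p$. Then the proportion of matched arrays $\sigma$ tends to zero as $N\to\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to signs.} Suppose that $q$ matches $\sigma$. For $\bm z\in[-\ell/(4N),\ell/(4N)]^d$ we have $\varphi_\sigma(\bx_\bi+\bm z)=2\delta\sigma_\bi$. Averaging over $\bm z$ gives a shift for which
\[
N^{-d}\sum_\bi\big|q(\bx_\bi+\bm z)-1/2-2\delta\sigma_\bi\big|\le\delta/8 .
\]
Hence $\sigma_\bi\{q(\bx_\bi+\bm z)-1/2\}>\delta$ for at least $7/8$ of the indices.

The function $H(\cdot,\bx)$ is nondecreasing, and the weight in \eqref{eq:H} is at least $B^{-d}/D_0$. If $q(\bx)>1/2+\delta$, then \eqref{eq:q} gives $H(1/2+\delta,\bx)\le0$, and (C4) gives $H(1/2,\bx)\le-B^{-d}D_0^{-2}\delta$. If $q(\bx)<1/2-\delta$, then $H(1/2-\delta,\bx)\ge0$, and so $H(1/2,\bx)\ge B^{-d}D_0^{-2}\delta$. The array $Z(\bi)=-H(1/2,\bx_\bi+\bm z)$ therefore satisfies
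\begin{equation}\label{eq:margin}
\sigma_\bi Z(\bi)\ge B^{-d}D_0^{-2}\delta\quad\text{for at least $7/8$ of the indices.}
\end{equation}

\emph{Step 2: covering.} We show that all arrays $Z$ arising in this way, from any shift and any admissible components, are covered by $\exp\{o(N^d)\}$ balls of radius $o(\delta)$.

Choose $\lambda'>\lambda$ and $s'>s_1$ with $s'<S(\lambda')$, taking $\lambda'=\infty$ if $\lambda=\infty$. Let $\kappa$ be given by Lemma \ref{lem:entropy} for $(\lambda',s')$. Choose $\varepsilon>0$ such that $2d\varepsilon<\min(\kappa,s'-s_1)$ and, if $\lambda<\infty$, such that $(\beta+1)\varepsilon<\lambda'-\lambda$. Finally choose $p>2d+s_1/\varepsilon$.

By (C1) and (C2), each $V_j$ lies in $[B^{-2},1-B^{-2}]$. Extend $\Psi_y$ to $\TT^{2d}$ by (a). Its Fourier coefficients are measurable in $y$, and the one of frequency $\bm k$ is $\lesssim(1+|\bm k|)^{-p}$. Discarding the frequencies with a coordinate larger than $N^\varepsilon$ in absolute value changes $Z$ by $O(N^{-\varepsilon(p-2d)})=o(\delta)$. What remains of $\Psi_y$ is a sum of $O(N^{2d\varepsilon})$ terms
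\[
a(y)\prod_j\mathrm{cs}(k_jv_j)\,\mathrm{cs}(k_j'x_j),\qquad|a(y)|\lesssim1,
\]
where each occurrence of $\mathrm{cs}$ stands for a sine or a cosine.

The points $\bx_\bi+\bm z$ form a product grid. If $x$ is its $i$-th value in direction $j$ and $v=F_j(x)$, put
\[
g_{j,i}(u)=c_j(u,v)\,\mathrm{cs}\Big(k_j\int_0^vc_j(u,v')\,dv'\Big)\,\mathrm{cs}(k_j'x).
\]
These functions are bounded by $B$. By Lemma \ref{lem:calc}(ii), their $C^\beta$ norms are at most $N^{\lambda'}$ for large $N$. The term above contributes $\int\prod_jg_{j,i_j}\,d\xi$ to $Z(\bi)$, where $\xi$ is the image under $U$ of $\{\tau-\ind(y\le1/2)\}\,a(y)\,\mu(dy)$. This array belongs to a fixed multiple of $\cA_N(\lambda')$. Adding the coverings of Lemma \ref{lem:entropy} over all terms gives radius $O(N^{2d\varepsilon-s'})=o(\delta)$ and logarithmic cardinality $O(N^{2d\varepsilon+d-\kappa})=o(N^d)$.

\emph{Step 3: counting.} Let $Z_0$ be the centre of a ball containing $Z$. By Chebyshev's inequality, $|Z(\bi)-Z_0(\bi)|<B^{-d}D_0^{-2}\delta$ outside a proportion $o(1)$ of the indices. By \eqref{eq:margin}, for large $N$, the array $\sigma$ agrees with the sign of $Z_0$ on at least $3/4$ of the indices. For a fixed $Z_0$, Hoeffding's inequality bounds the proportion of such $\sigma$ by $\exp(-N^d/8)$. The proportion of matched arrays is thus at most $\exp\{o(N^d)-N^d/8\}$, which tends to zero.
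\end{proof}

\subsection*{Proof of Theorem \ref{th:main}(ii)}

Choose $\lambda>0$ and $s_1$ with $s<s_1<S(\lambda)$, and let $p$ be given by Proposition \ref{prop:lower}. Enumerate by $k=1,2,\ldots$ the admissible quadruples of integers $(B,D_0,D_p,L)$, and take disjoint cubes $\cX_k\subset\cX$.

For the $k$-th quadruple and the cube $\cX_k$, choose $N_k$ so large that $N_k^\lambda\ge L$, that $\delta_k=N_k^{-s_1}\le1/D_0$, that the functions \eqref{eq:bumps} have $C^s$ norm at most $2^{-k-2}$, and that some $\sigma$ is not matched. Let $\varphi_k$ be the function \eqref{eq:bumps} for this $\sigma$. Then
\[
m=\frac12+\sum_{k\ge1}\varphi_k
\]
belongs to $\cH^s$. Its $L^1(\cX)$ distance is at least some $\kappa_k>0$ from every copula quantile function that satisfies (C1)--(C4) with the $k$-th quadruple and $\delta=\delta_k$. For every law in $\cP_\beta$, the function $m_\tau$ is of this kind for some $k$. \qed

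\subsection*{Proof of Theorem \ref{th:rate}}

It suffices to prove the upper bounds in supremum norm with $c_0\equiv1$, and the lower bounds in $L^1$ norm with general $c_0$.

\emph{Upper bounds.} Take $\lambda=0$ in case (i), and any $\lambda>\lambda_s$ in case (ii), so that $S(\lambda)<s$. For $m\in\cH^s$ and $\eta^d\le\min(\tau,1-\tau)$, put
\[
\phi_-=4\{\tau-\eta^d(m-1/4)\},\qquad\phi_+=4\{1-\tau-\eta^d(3/4-m)\}.
\]
These functions satisfy the hypotheses of Proposition \ref{prop:mix} with $A$ depending only on $\tau$. Fix such an $\eta\le\eta_0$. Transport the factors of $\phi_-$ to $[0,1/4]$ and those of $\phi_+$ to $[3/4,1]$, and put $g_j=\eta$ in between. Then $f=\prod_jg_j\ge\eta^d$, and
\[
\int_0^{m(\bx)}f(t,\bx)\,dt=\tau+O(2^{-Js}),\qquad\int_0^1f(t,\bx)\,dt=1+O(2^{-Js}).
\]
The law with density proportional to $f$ therefore has $\|m_\tau-m\|_\infty\lesssim2^{-Js}$. By Lemma \ref{lem:calc}(i), it belongs to $\cP_\beta(L)$ with $L\lesssim2^{J\lambda}$. The values of $B$ and $D_0$ needed for this depend only on $(d,\eta,A_1)$, and hence only on $(d,s,\tau)$. In case (i), the exact factors give error zero. In case (ii), we obtain $\mathcal E_s(L)\lesssim L^{-s/\lambda}$ for large $L$, and $\lambda$ may be arbitrarily close to $\lambda_s$.

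\emph{Lower bounds.} In case (ii), take $0<\lambda<\lambda_s$, $s<s_1<S(\lambda)$, $\cX_0=\cX$ and $N=\lceil L^{1/\lambda}\rceil$. For large $L$, Proposition \ref{prop:lower} gives an unmatched $\sigma$, and $1/2+\varphi_\sigma\in\cH^s$. Thus $\mathcal E_s(L)\gtrsim L^{-s_1/\lambda}$. As $\lambda\uparrow\lambda_s$, the exponent $s_1/\lambda$ tends to $s/\lambda_s$. In case (iii), take $\lambda=\infty$ and $s<s_1<(d-1)/2$. A single large $N$ and a single unmatched $\sigma$ then serve for all $L$. \qed

\subsection*{Proof of Corollary \ref{cor:est}}

There is an $a>0$ such that $\PP(Y\in I,\Delta=1)\ge a|I|$ for all intervals $I\subset[0,1]$ and all $m\in\cH^s$. Enlarging $D_0$, $D_p$ or $L$ only enlarges $\mathcal Q_n(L)$. We may therefore suppose that they are integers and that $D_0\ge\max(2,2/a)$. If $\delta\le1/2$ and $n\delta\to\infty$, Chebyshev's inequality for the two binomial counts shows that (C4) holds with probability tending to one, uniformly in $m$.

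For (i), take the function $m$ from the proof of Theorem \ref{th:main}(ii), with $\delta=\delta_k$ and $\kappa=\kappa_k$ for the index $k$ of $(B,D_0,D_p,L)$.

For (ii), choose $0<\lambda<\lambda_s$ and $s<s_1<S(\lambda)$ such that $\vartheta s_1/\lambda<\min(1,\vartheta s/\lambda_s+\varepsilon)$. Take $N$ of order $n^{\vartheta/\lambda}$ with $N^\lambda\ge L_n$, and let $m_n=1/2+\varphi_\sigma$ for an unmatched $\sigma$ on $\cX_0=\cX$. Then $\delta=N^{-s_1}$ satisfies $n\delta\to\infty$. On the event (C4), every $q\in\mathcal Q_n(L_n)$ is at distance at least $4^{-d}\delta/8$ from $m_n$, which exceeds $n^{-\vartheta s/\lambda_s-\varepsilon}$ for large $n$. \qed

\subsection*{Proof of Corollary \ref{cor:factor}}

For $s>s^*$, apply Theorem \ref{th:main}(i) with covariate density $c$. The margins of $\bX$ are uniform, so integrating \eqref{eq:density} over $t$ gives the representation.

For $s<s^*$, choose $s<s_1<s'<s^*$ and disjoint cubes $\cX_k\subset\cX$. Suppose that $1+\varphi_\sigma$ coincides on $\cX_k$ with $\int_0^1\prod_jc_j(u,v_j)\,du$, where $\|c_j\|_{C^\beta}\le k$. Evaluating at the centres of the cells shows that the array $1+2N^{-s_1}\sigma$ belongs to $k^d\cA_N(0)$. By Lemma \ref{lem:entropy} with exponent $s'$, this set is covered by $\exp\{o(N^d)\}$ balls of radius $o(N^{-s_1})$. As in Step 3 of the proof of Proposition \ref{prop:lower}, the proportion of such $\sigma$ tends to zero.

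We can therefore choose, on each $\cX_k$, a function $\varphi_k$ of the form \eqref{eq:bumps} for which no such representation exists and $\|\varphi_k\|_{C^s}\le2^{-k-2}$. The function $c=1+\sum_k\varphi_k$ is positive and belongs to $C^s$. It is a copula density, because $\psi$ integrates to zero in each variable. A representation of $c$ with $C^\beta$ factors would contradict the choice of $\varphi_k$ for $k\ge\max_j\|c_j\|_{C^\beta}$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bazarkhanov, D. and Temlyakov, V. (2015). Nonlinear tensor product approximation of functions. \emph{J. Complexity} 31, 867--884.

Birman, M. Sh. and Solomyak, M. Z. (1977). Estimates of singular numbers of integral operators. \emph{Russian Math. Surveys} 32, 15--89.

De Backer, M., El Ghouch, A. and Van Keilegom, I. (2017). Semiparametric copula quantile regression for complete or censored data. \emph{Electron. J. Stat.} 11, 1660--1698. arXiv:1603.07493.

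Dette, H. and D\"orr, P. (2026). Testing for correct model specification in copula regression models. arXiv:2607.14930.

Dette, H., Van Hecke, R. and Volgushev, S. (2014). Some comments on copula-based regression. \emph{J. Amer. Statist. Assoc.} 109, 1319--1324.

DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 3--86.

Krupskii, P. and Joe, H. (2013). Factor copula models for multivariate data. \emph{J. Multivariate Anal.} 120, 85--101.

Mroz, T., Fuchs, S. and Trutschnig, W. (2021). How simplifying and flexible is the simplifying assumption in pair-copula constructions -- analytic answers in dimension three and a glimpse beyond. \emph{Electron. J. Stat.} 15, 1951--1992.

Nagler, T. and Czado, C. (2016). Evading the curse of dimensionality in nonparametric density estimation with simplified vine copulas. \emph{J. Multivariate Anal.} 151, 69--89.

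Nagler, T. and Vatter, T. (2024). Solving estimating equations with copulas. \emph{J. Amer. Statist. Assoc.} 119, 1168--1180.

Noh, H., El Ghouch, A. and Bouezmarni, T. (2013). Copula-based regression estimation and inference. \emph{J. Amer. Statist. Assoc.} 108, 676--688.

Noh, H., El Ghouch, A. and Van Keilegom, I. (2015). Semiparametric conditional quantile estimation through copula-based multivariate models. \emph{J. Bus. Econom. Statist.} 33, 167--178.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp. 5. \'Ecole Polytechnique.

Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.} 91, 245--301.

Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

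Suppes, P. and Zanotti, M. (1981). When are probabilistic explanations possible? \emph{Synthese} 48, 191--199.

Tepegjozova, M., Zhou, J., Claeskens, G. and Czado, C. (2022). Nonparametric C- and D-vine-based quantile regression. \emph{Depend. Model.} 10, 1--21.

Vandermeulen, R. A. (2023). Sample complexity using infinite multiview models. arXiv:2302.04292.

Vitushkin, A. G. (1954). On Hilbert's thirteenth problem. \emph{Dokl. Akad. Nauk SSSR} 95, 701--704.
\endgroup

\end{document}
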